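\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,lined]{algorithm2e}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proofsketch}{\noindent\textit{Proof sketch.}}{\hfill$\square$\medskip}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{How Often Must You Call Your Neighbor?\\ Tight Communication Bounds for Cooperative Adversarial Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that face the same bandit problem can lower their regret by communicating. For stochastic rewards, the ComEx protocol of Madhushani and Leonard uses $O(\log T)$ messages, and its authors left adversarial rewards open. We determine the communication that the adversarial problem requires, up to constant factors. Suppose that $N$ agents playing $K$ arms want average regret at most $\sqrt{Kt/s}$ at every time $t\in[T_0,T]$, where $T_0\ge K$. We prove that an average agent must hear from the others at $\Omega(\log s\cdot\log(sT/T_0))$ time steps, however many agents there are and however long their messages. We also give a protocol in which the whole group makes only this many calls, each containing nothing but the caller's name and the time. The bounds match for all $s$ from $\log(KT)$ up to within logarithmic factors of the limit set by full communication. Hence a cost logarithmic in $T$ is unavoidable for an anytime guarantee. For a known horizon the cost is $\Theta(\log^2 s)$, so $B$ calls reduce regret by a factor $\exp(\Theta(\sqrt B))$.
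\end{abstract}

\section{Introduction}

A group of decision makers can learn faster than any one of its members, because they can try different options and compare notes. Comparing notes takes bandwidth, energy and time, so one would like to do it rarely. In a fixed environment this is plausible: once the best option is known, nothing is left to say. In a changing environment an option that nobody favors can become the best one at any moment, and only the agent who happens to be watching it will notice. This leads to our question:

\medskip
\textit{How often must agents communicate to benefit from cooperation when rewards change arbitrarily?}
\medskip

We study it in the cooperative bandit problem, where $N$ agents repeatedly choose among the same $K$ arms. For stochastic rewards, Madhushani and Leonard \cite{ML} proposed ComEx, in which an agent reports a reward only when it pulls an arm other than its empirically best one. They bounded the number of messages by $O(\log T)$ without knowledge of the horizon $T$. They named the absence of lower bounds as their main limitation, and adversarial bandits as a future extension. We address both together.

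Against an adversary, a lone agent has worst-case regret of order $\sqrt{Kt}$ at time $t$. We say that a group has \emph{speed-up} $s$ if its average regret is at most $\sqrt{Kt/s}$. Full communication gives a speed-up of about $\min\{N,K\}$. We show that maintaining speed-up $s$ from time $T_0$ to time $T$ costs
\[
\Theta\bigl(\log s\cdot\log(sT/T_0)\bigr)
\]
calls.

Each factor has a simple meaning. A call that points to a rising arm lets the group collect the rest of the rise, and these gains build up a reserve against future regret. The adversary can make the remaining length of a rise unpredictable. A call then earns only a $1/\log s$ fraction of the largest rise, so doubling the reserve takes about $\log s$ calls. The group starts with the allowance $\sqrt{KT_0/s}$ and can stop talking for good once its reserve reaches $\sqrt{KT}$. That takes about $\log(sT/T_0)$ doublings. We prove that an adversary can force this schedule, and that no adversary can force a slower one.

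\medskip\noindent\textbf{Key contributions.}
\begin{itemize}
\item We prove the lower bound for every algorithm on every graph (Theorem~\ref{thm:lower}). It counts only the time steps at which an agent hears something, so it holds even if all agents exchange all of their data at those steps.
\item We propose \emph{ComRise}, a protocol that attains the bound (Theorem~\ref{thm:upper}). Its calls carry no rewards and no estimates. Thus one empty call is worth as much as one unrestricted exchange, up to a constant factor in their number.
\item We obtain the optimal order of communication in broadcasts, in rounds and in point-to-point messages (Theorem~\ref{thm:tight}). For an anytime guarantee the $\log T$ dependence cannot be improved. For a known horizon, the bound separates adversarial from stochastic rewards.
\end{itemize}

\section{Related work}

\noindent\textbf{Communication cost with stochastic rewards.}
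Several algorithms improve on the $O(\log T)$ cost of ComEx. The paper \cite{TCOM} uses $O(\log\log T)$ messages, and the papers \cite{DPE,DoE} use a number that depends on the gaps but not on $T$. For a known horizon, the paper \cite{DEMAB} obtains near-optimal worst-case regret with $O(N\log(NK))$ point-to-point communication and shows that $\Omega(N)$ is necessary. Trade-offs between regret and rounds are studied in \cite{KZ}.

\smallskip\noindent\textbf{Cooperative adversarial bandits.}
The problem goes back to \cite{AK}. A learner that sees $N\le K$ arms per step has minimax regret $\sqrt{KT/N}$ up to a $\sqrt{\log K}$ factor \cite{Seldin}, which is the benchmark for full communication. Graph-dependent regret bounds appear in \cite{CGMM,BM,YV}, and the paper \cite{QZC} treats a gossip model with agent-specific losses. These algorithms exchange messages at every time step. We know of no published work that determines how many messages a given speed-up requires. The distributed experts problem \cite{KLR,WZ} also trades regret against communication, but there the feedback is full and is spread over sites.

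\smallskip\noindent\textbf{Techniques we build on.}
Our lower bound uses the change of measure of \cite{ACFS} inside short windows, much as in lower bounds for adaptive regret \cite{DGS}. We add rises of geometric length, repeated at growing scales. In the protocol, dividing the arms among agents who then make recommendations follows \cite{Chawla,AAA}. Playing a small pool of candidates, and using gains over fixed candidates to keep it small, comes from memory-bounded learning \cite{PZ,PR}. Our weights are a form of Clarkson's reweighting \cite{Clarkson}, and Lemma~\ref{lem:escape} is a leave-one-out argument in the style of \cite{GW}. The random thresholds resemble those of \cite{KV}, and the optimistic estimates are those of Exp3.P \cite{ACFS}.

\section{ComRise: Communicate When an Arm Rises}\label{sec:protocol}

This section states the model and the protocol.

\smallskip\noindent\textbf{Notations.}
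We write $[M]=\{1,\dots,M\}$ and $x^+=\max\{x,0\}$. Logarithms without a base are natural. All constants, including those in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, are absolute.

\smallskip\noindent\textbf{Cooperative adversarial bandits.}
There are $N\ge2$ agents and $K\ge 2$ arms. Before play begins, an adversary fixes numbers $\mu_t(k)\in[0,1]$. At step $t$, agent $i$ pulls arm $A^{(i)}_t$ and observes only its reward $X^{(i)}_t(A^{(i)}_t)$.

\smallskip\noindent\textbf{Assumptions:}

(\textbf{A1}) The reward $X^{(i)}_t(k)$ lies in $[0,1]$ and has mean $\mu_t(k)$. The reward arrays of different time steps are independent of each other and of the agents' random choices.

(\textbf{A2}) The agents know $K$, the communication graph and their own labels.

\smallskip
The usual adversarial model is the case $X^{(i)}_t(k)=\mu_t(k)$. Stochastic bandits with bounded rewards are another special case. Our lower bound uses only the usual model with $\mu_t(k)\in\{0,1\}$, and it allows shared randomness. Our protocol works under (A1) with private randomness.

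\smallskip\noindent\textbf{Communication over a general graph.}
The agents are the vertices of a connected graph $G$. After its pull, an agent may send arbitrary messages to any of its neighbors, who receive them before the next step. Put $d=\operatorname{diam}(G)-1$.

\smallskip\noindent\textbf{Regret and communication cost.}
The regret of agent $i$ is
\[
R^{(i)}(t)=\max_{k\in[K]}\sum_{u=1}^t\mu_u(k)-\E\sum_{u=1}^t\mu_u(A^{(i)}_u).
\]
An algorithm has \emph{speed-up $s$ on $[T_0,T]$} if $\frac1N\sum_iR^{(i)}(t)\le\sqrt{Kt/s}$ for all reward sequences and all integers $t\in[T_0,T]$. The case $T_0=T$ is a known horizon. We call the case $T_0=K$ an anytime guarantee.

Let $H(T)$ be the number of steps $t\le T$ at which an agent receives at least one message, averaged over the agents. The usual costs are all bounded below through $H(T)$:
\begin{itemize}
\item The cost $L(T)$ of \cite{ML}, where a message to all neighbors counts once, is at least $H(T)$.
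\item The number of \emph{rounds}, meaning steps with any communication, is at least $H(T)$.
\item The number of point-to-point messages is at least $NH(T)$.
\end{itemize}

\noindent\textbf{Proposed communication protocol: ComRise.}
The parameters are integers $2\le n\le\min\{N,K\}$ and $T_0\ge1$. Split the arms into nonempty blocks $B_1,\dots,B_n$ of size at most $\lceil K/n\rceil$. Agent $i\le n$ is the \emph{owner} of $B_i$, and $B_i=\emptyset$ for $i>n$.

Play proceeds in epochs. In each epoch the agents mostly play a common \emph{pool} of a few blocks, which starts from a random \emph{core}. An owner calls when its arms have risen against the core by a random amount, and its block then joins the pool. If they rise by one more unit, the owner calls again. Everyone has collected that unit, and the epoch ends. A block that finishes ahead of the core gains weight, which lowers its future thresholds.

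A \emph{call} by agent $i$ at step $t$ is the message $\langle i,t\rangle$. It is relayed along a shortest-path tree, so every other agent receives it once. It \emph{takes effect} at the end of step $t+d$, when all agents have it.

We use the following quantities, with no attempt to optimize constants:
\begin{gather*}
m=2^{16},\qquad \bar m=2^{26},\qquad q=(\bar m+1)\lceil K/n\rceil,\qquad \bar p=\frac1{200q},\\
\Gamma=\log_2(4000n),\qquad \kappa=\frac1{10\Gamma},\qquad \ell(x)=10\log(qKx),\qquad r(x)=\sqrt{x\,\ell(x)/\bar p}.
\end{gather*}
Let $T_1$ be the least real $x\ge T_0$ with $x\bar p\ge\ell(x)$. Epoch $j$ has time scale $T_j=(1+\kappa)^{j-1}T_1$ and reward unit $D_j=10^4r(T_j)$. Within epoch $j$ we write $\ell=\ell(T_j)$, $r=r(T_j)$, $D=D_j$ and $\eta=\ell/r$.

The sampling rule is built from one routine.

\begin{definition}[Monitor]\label{def:monitor}
A monitor has a set $Q$ of at most $q$ slots, a nonempty subset $Q_0\subseteq Q$, a depth $F\ge2r$ and a share $a\in[0.01,1]$. Each slot holds an arm, which is determined before each step. The monitor keeps scores $W_t(k)$ for $k\in Q$, with $W_0(k)=0$. Put
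\[
p(y)=\max\bigl\{\eta,\ \bar p\min\{1,e^{\eta(y+F)}\}\bigr\},\qquad p_t(k)=p(W_{t-1}(k)),\qquad p^*_t=a-\sum_{k\in Q}p_t(k),
\]
and let $\pi_t$ be the distribution on $Q_0$ proportional to $e^{\eta W_{t-1}(k)}$.

At step $t$ the agent \emph{probes} slot $k$, by pulling its arm, with probability $p_t(k)$. It \emph{follows}, by pulling the arm of a slot drawn from $\pi_t$, with probability $p_t^*$. With the remaining probability $1-a$ this monitor does not choose the arm. At every step, with $X_t$ the observed reward,
\[
W_t(k)=W_{t-1}(k)+X_t\left(\frac{\ind{\text{probe }k}}{p_t(k)}-\frac{\ind{\text{follow}}}{p^*_t}\right)+\frac{3\eta}{p_t(k)}.
\]
\end{definition}

Each agent runs two monitors whose shares sum to one, and exactly one of them chooses the arm at each step. Calls are triggered by the following statistic.

\begin{definition}[Rise]
For paths $f_t(k)$ and a set of arms $B$, the rise $Z_t(f;B)$ is the maximum of
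\[
f_{t_2}(k)-f_{t_1}(k)+f_{t_4}(k')-f_{t_3}(k')
\]
over $0\le t_1\le t_2\le t_3\le t_4\le t$ and $k,k'\in B$.
\end{definition}

Algorithm~\ref{alg} gives the protocol. The labels \textsc{join} and \textsc{stop} need not be sent, because they can be read off from the order of an agent's calls.

\begin{algorithm}[ht]
\caption{ComRise}\label{alg}
\DontPrintSemicolon
\textbf{Initialize:} each owner $i$ sets $w_i=1/(50n)$.\;
\For{each epoch $j=1,2,\dots$}{
\textbf{Rest stage.} Each agent runs a fresh copy of Exp3 on all arms for $\lceil T_j/n\rceil$ steps.\;
\BlankLine
\textbf{Opening stage} ($d+1$ steps with arbitrary pulls).\;
Set $\theta_1=0$. Each owner $i\ge2$ draws $\mathcal E_i\sim\mathrm{Exp}(1)$, sets $\theta_i=\bigl(\log_4(\mathcal E_i/(mw_i))\bigr)^+$, and calls in the first step if $\theta_i=0$.\;
The core is $I=\{i:\theta_i=0\}$, with arms $S=\bigcup_{i\in I}B_i$. The pool starts as the core.\;
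\BlankLine
\textbf{Active stage} (steps are counted from its start).\;
Each agent $i$ runs a \emph{scout}: a monitor with $Q=S\cup B_i$, $Q_0=S$, $F=8D$, $a=0.01$. Its scores are denoted $W^{(i)}$.\;
Each agent runs a \emph{player}: a monitor with $q$ slots, $Q_0=Q$, $F=2r$, $a=0.99$. An arm keeps its own slot from the time it enters the pool. Unused slots hold arm $1$.\;
The \emph{watchers} are agent $1$, with $C_1=S$, and the owners $i\notin I$, with $C_i=B_i$.\;
A watcher $i\ne1$ calls \textsc{join} when $Z_t(W^{(i)};C_i)\ge\theta_iD$ first holds. Its block enters the pool when the call takes effect.\;
A watcher $i$ calls \textsc{stop} when $Z_t(W^{(i)};C_i)\ge(\theta_i+1)D$ first holds.\;
The stage ends at the first $\tau\ge0$ at which a \textsc{stop} takes effect, the pool has more than $\bar m$ blocks, or $\tau=\lfloor T_j\rfloor$. Calls still in transit are then ignored.\;
\BlankLine
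\textbf{Update.} Put $\beta_i=0$ for $i\in I$. For the other owners put $\beta_i=\min\bigl\{\theta_i+1,\ \bigl(\max_{k\in B_i}W^{(i)}_\tau(k)/D-0.6\bigr)^+\bigr\}$.\;
Each owner sets $w_i\leftarrow2^{\beta_i-0.1}w_i+1/(50n)$.\;
}
\end{algorithm}

\section{A Lower Bound for All Protocols}

We first show how far the communication of any algorithm can be reduced.

\begin{theorem}[Communication needed for a speed-up]\label{thm:lower}
There is a constant $s_0$ such that the following holds for $s_0\le s\le K\le T_0\le T$, every $N$ and every graph. Let $h=\lfloor\frac18\log_2s\rfloor$. If an algorithm has speed-up $s$ on $[T_0,T]$ for all binary reward sequences, then on some binary reward sequence
\[
\E[H(T)]\ \ge\ \frac h5\Bigl(h+\bigl\lfloor\log_{25}(T/T_0)\bigr\rfloor\Bigr)=\Omega\bigl(\log s\cdot\log(sT/T_0)\bigr).
\]
\end{theorem}

\begin{proofsketch}
The adversary plays a sequence of games, each with $2^h$ windows of $h$ phases. In each window a new random arm is slightly better than the rest, and after each phase it loses this advantage with probability $1/2$. With good probability some arm keeps its advantage for all $h$ phases. An agent that hears nothing cannot find the better arm. An agent that hears about it gains at most two phases in expectation. So keeping up with the best arm of a game takes $\Omega(h)$ messages. Each game has five times the stakes of the previous one, so earlier gains do not pay for it. Appendix~\ref{app:lower} contains the full proof.
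\end{proofsketch}

\begin{remark}
The proof uses nothing about the senders except that they cannot see the future. The bound holds even if the messages come from an advisor who knows all past rewards of all arms.
\end{remark}

\section{A Matching Upper Bound}

We now show that ComRise needs no more calls than this.

\begin{theorem}[Regret and communication cost of ComRise]\label{thm:upper}
There is a constant $C_1\ge1$ such that the following holds. Let the agents follow ComRise with $2\le n\le\min\{N,K\}$ and $T_0\ge\operatorname{diam}(G)^2$. Then for all rewards satisfying (A1), every $T\ge T_0$ and every agent $i$,
\[
R^{(i)}(T)\le C_1\log n\,\sqrt{\frac{KT\log(KT)}{n}}.
\]
The expected number of calls made by the whole group up to time $T$ is at most $C_1\log n\cdot\log(nT/T_0)$.
\end{theorem}

\begin{proofsketch}
The scouts measure rises against the best core arm to within $O(r)$, which is small compared with $D$. After a \textsc{stop}, every agent is about $D$ ahead of the best core arm for that epoch. Its regret against block $i$ is then at most $(\beta_i-0.3)D$. The law of the thresholds keeps the expected number of calls per epoch bounded. Few blocks, counted by weight, finish ahead of a random core, so the total weight stays bounded as well. Hence the terms $(\beta_i-0.1)D$ sum to $O(\log n)$ times the last unit. The remaining profit of $0.2D$ per epoch pays for letting the unit grow by a constant factor every $O(\log n)$ epochs. The rest stages ensure that only epochs with $T_j<nT$ make calls. Appendix~\ref{app:upper} contains the full proof.
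\end{proofsketch}

\begin{theorem}[Optimal communication cost]\label{thm:tight}
Let $\max\{K,\operatorname{diam}(G)^2\}\le T_0\le T$ and
\[
\max\{s_0,\log(KT)\}\le s\le\frac{\min\{N,K\}}{2C_1^2\log^3(KT)}.
\]
Put $B=\log s\cdot\log(sT/T_0)$. Among algorithms with speed-up $s$ on $[T_0,T]$, the least worst-case expected number of point-to-point messages is $\Theta(NB)$. On the complete graph, the least worst-case expected values of $L(T)$ and of the number of rounds are both $\Theta(B)$.
\end{theorem}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower}. For the upper bounds, apply Theorem~\ref{thm:upper} with $n=\lceil C_1^2s\log^3(KT)\rceil\le\min\{N,K\}$. Since $\log n\le\log(KT)$, the regret of each agent at any $t\in[T_0,T]$ is at most $\sqrt{Kt/s}$. Since $n\le2C_1^2s^4$, the expected number of calls is $O(B)$. Each call costs $N-1$ point-to-point messages, or one broadcast on the complete graph.
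\end{proof}

\begin{remark}[The $\log T$ cost]
For $T_0=K$ the optimal cost is $\Theta(\log s\cdot\log(sT/K))$. So the logarithmic cost that \cite{ML} aimed for is attainable against an adversary, and for an anytime guarantee it is also necessary. For $T_0=T$ the cost is $\Theta(\log^2s)$. Equivalently, within the range of Theorem~\ref{thm:tight}, the best average regret with $B$ broadcasts is $\sqrt{KT}\,e^{-\Theta(\sqrt B)}$.
\end{remark}

\begin{remark}[Separation from stochastic rewards]
Let $K=N$, and let $T$ be a known, sufficiently large power of $N$. With stochastic rewards, $O(N\log N)$ point-to-point messages give regret within logarithmic factors of full communication \cite{DEMAB}. Against an adversary the same goal takes $\Theta(N\log^2N)$ messages.
\end{remark}

\section{Discussion}

\paragraph{Limitations.}
The regret of ComRise exceeds $\sqrt{KT/n}$ by a factor of order $\log n\sqrt{\log(KT)}$. For this reason Theorem~\ref{thm:tight} does not cover speed-ups below $\log(KT)$ or within a factor $\log^3(KT)$ of the maximum. The constants in the protocol are far too large for practice, and we report no experiments. The guarantees hold in expectation against an adversary that fixes its rewards in advance. They are worst-case guarantees, and they do not give gap-dependent logarithmic regret on stochastic instances.

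\paragraph{Future extensions.}
One question is the leading constant in front of $\log^2s$, which may differ between single calls and unrestricted rounds. Another is whether one protocol can be optimal against an adversary and also have logarithmic regret when the rewards happen to be stochastic.

\section{Conclusion}

Against an oblivious adversary, a group needs $\Theta(\log s\cdot\log(sT/T_0))$ calls to maintain speed-up $s$ from time $T_0$ to time $T$. Longer messages and more agents do not lower this order. It is attained by calls that reveal only who called and when.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We construct a random reward sequence, bound what an agent can earn in one window, and then sum over the games.

\paragraph{Parameters.}
Let $\bar g=h+\lfloor\log_{25}(T/T_0)\rfloor$. For $g\in[\bar g]$ put
\[
t_g=25^{(g-h)^+}T_0,\qquad D_g=5^g\sqrt{\frac{KT_0}{s}},\qquad \phi_g=\Bigl\lfloor\frac{t_g}{h^22^h}\Bigr\rfloor,\qquad b_g=h\phi_g,\qquad \epsilon_g=\frac{D_g}{b_g}.
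\]
Then $t_g\in[T_0,T]$ and $t_g\ge K\ge s\ge256^h$. It follows that
\begin{equation}\label{eq:height}
5\sqrt{Kt_g/s}\le D_g\le5^h\sqrt{Kt_g/s},\qquad b_g\ge\frac{t_g}{2h2^h}.
\end{equation}
Hence $\epsilon_g\le2h(10/16)^h$ and $2^h\epsilon_g\sqrt{2b_g/K}\le2\sqrt h\,(10\sqrt2/16)^h$. Both bounds tend to zero as $h$ grows. So for $s_0$ large enough we have $h\ge2$ and
\begin{equation}\label{eq:small}
\epsilon_g\le\frac14,\qquad 2^h\Bigl(\frac1K+\epsilon_g\sqrt{2b_g/K}\Bigr)\le\frac1{10}.
\end{equation}

\paragraph{The rewards.}
Game $g$ consists of $2^h$ consecutive windows, each made of $h$ phases of $\phi_g$ steps. The games are played back to back from time $1$. Game $g$ lasts at most $t_g/h$ steps, so it ends by time $t_g$.

For each window, independently, draw a uniform arm and an independent lifetime $\lambda\in[h]$ with $\P(\lambda\ge l)=2^{1-l}$ for $l\in[h]$. That arm is \emph{boosted} during the first $\lambda$ phases of the window. Given these draws, the entries $\mu_t(k)$ are independent Bernoulli variables. Their parameter is $\frac12+\epsilon_g$ for an arm boosted in game $g$, and $\frac12$ otherwise.

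Let $\P_g$ be the law in which only games $1,\dots,g$ are played and no arm is boosted afterwards. The laws $\P_g$ and $\P_{\bar g}$ agree up to the end of game $g$.

\begin{lemma}[One window]\label{lem:window}
Fix an agent and a window of game $g$. Let $\rho$ be the probability that the agent receives a message during the window. The expected number of steps in the window at which it pulls a boosted arm is at most
\[
b_g\Bigl(\frac1K+\epsilon_g\sqrt{2b_g/K}\Bigr)+2\phi_g\rho .
\]
\end{lemma}

\begin{proof}
Let $\sigma$ be the first step of the window at whose end the agent receives a message, with $\sigma=\infty$ if there is none. Define the \emph{deaf run} by continuing the agent from its state at the start of the window, on the same rewards, without delivering any message. The actual pulls agree with the deaf run up to and including step $\sigma$.

To bound the deaf run, condition on the history before the window, on all random seeds and on $\lambda$. Let $n_k$ count its pulls of arm $k$ in the window. Write $\E^k$ for expectation when $k$ is the drawn arm, and $\E^0$ when no arm is boosted. The relative entropy of $\mathrm{Ber}(\frac12)$ with respect to $\mathrm{Ber}(\frac12+\epsilon_g)$ is $-\frac12\log(1-4\epsilon_g^2)\le4\epsilon_g^2$. The chain rule and Pinsker's inequality give
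\[
\E^kn_k\le\E^0n_k+b_g\epsilon_g\sqrt{2\E^0n_k}.
\]
Average over $k$, and use concavity and $\sum_k\E^0n_k=b_g$. This gives the first term.

For the steps after $\sigma$, let $\mathcal F_t$ contain all seeds, and the rewards and boosts of all arms up to step $t$. Then $\sigma$ is a stopping time. Given $\mathcal F_\sigma$, a current boost lasts for at least $l$ further phases with probability at most $2^{-l}$. So on $\{\sigma<\infty\}$ the expected number of boosted steps left in the window is at most $\phi_g(1+\sum_{l\ge1}2^{-l})=2\phi_g$. This gives the second term.
\end{proof}

We now prove the theorem. Let $H_g$ be the expected number of steps of game $g$ at which an agent receives a message, averaged over the agents. A pull has expected reward $\frac12$, plus $\epsilon_g$ if the arm is boosted. By Lemma~\ref{lem:window} and \eqref{eq:small}, the expected excess over $\frac12$ collected in game $g$, averaged over the agents, is at most
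\[
\epsilon_g\Bigl(\frac{b_g}{10}+2\phi_gH_g\Bigr)=D_g\Bigl(\frac1{10}+\frac{2H_g}h\Bigr).
\]

Some window of game $g$ has $\lambda=h$ with probability $1-(1-2^{1-h})^{2^h}\ge1-e^{-2}>0.86$. Consider the arm of a window of game $g$ with the longest lifetime. Under $\P_g$, its expected total reward at time $t_g$ is at least $t_g/2+0.86D_g$.

Apply the speed-up guarantee at time $t_g$, average it over $\P_g$, and use \eqref{eq:height}:
\[
\frac{D_g}5\ \ge\ \sqrt{Kt_g/s}\ \ge\ 0.86D_g-\sum_{g'\le g}D_{g'}\Bigl(\frac1{10}+\frac{2H_{g'}}h\Bigr).
\]
Since $D_{g'}=5^{g'-g}D_g$, this implies
\[
\frac2h\sum_{g'\le g}5^{g'-g}H_{g'}\ \ge\ 0.86-\frac15-\frac18\ >\ \frac12 .
\]
Summing over $g\in[\bar g]$ gives $\frac2h\cdot\frac54\sum_gH_g\ge\bar g/2$. Thus $\E[H(T)]\ge h\bar g/5$ under $\P_{\bar g}$, and so the same bound holds for some fixed binary sequence. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

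Fix $T\ge T_0$ and the agent whose regret we bound. If $T<T_1$ then $T\bar p<\ell(T)$, so the regret is at most $T\le r(T)$. In the regret bound we may therefore assume $T\ge T_1$.

Lemmas~\ref{lem:monitor} to~\ref{lem:weights} concern one epoch $j$ that starts by time $T$, and they are conditional on the history before it. Time is counted from the start of its active stage. We cut the run at time $T$, so this stage has a deterministic maximal length $\bar t\le T_j$, which may be zero. In an epoch that is cut, we draw the thresholds and perform the update anyway. If $\tau=0$, all scores are zero.

\subsection{The monitor}

For a slot $k$, let $\mu_t(k)$ be the mean of the arm it holds at step $t$. Put
\[
\bar\mu_t=\sum_{k\in Q_0}\pi_t(k)\mu_t(k),\qquad x_t(k)=\mu_t(k)-\bar\mu_t,\qquad V_t(k)=\sum_{u=1}^tx_u(k).
\]

\begin{lemma}[Monitor guarantees]\label{lem:monitor}
Condition also on the thresholds. With probability at least $1-(KT_j)^{-9}$, a given monitor satisfies the following for all $k\in Q$ and $0\le u\le t\le\tau$:
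\begin{align}
V_t(k)-V_u(k)&\le W_t(k)-W_u(k)+r,\tag{M1}\\
W_t(k)&\ge-F-3r,\tag{M2}\\
W_t(k)&\le\max\Bigl\{V_t(k),\ \max_{v\le t}\bigl(V_t(k)-V_v(k)\bigr)-F\Bigr\}+7r,\tag{M3}\\
W_t(k)-W_u(k)&\le\max_{u\le v\le t}\bigl(V_t(k)-V_v(k)\bigr)+10r,\tag{M4}\\
-2r&\le\max_{k'\in Q_0}W_t(k')\le14r.\tag{M5}
\end{align}
Moreover, the expected reward of the pulls chosen by the monitor is at least
\begin{equation}
a\,\E\sum_{t\le\tau}\bar\mu_t-\frac{F+10r}{200}.\tag{M6}
\end{equation}
\end{lemma}

\begin{proof}
The function $x/\ell(x)$ is increasing for $x\ge1$, so $T_j\bar p\ge\ell$ and hence $\eta\le\bar p$. Also $r=\ell/\eta=\eta T_j/\bar p$. We have $\eta\le p_t(k)\le\bar p\le p^*_t$. Further, $p(y)=\bar p$ for $y\ge-F$, and $p(y)=\eta$ for $y\le-F-r$ because $\bar p/\eta=T_j/r\le e^\ell$.

Let $\E_t$ be expectation given the history of all agents before step $t$. We omit the slot $k$ where possible. Write $\xi_t=W_t-W_{t-1}=\hat x_t+3\eta/p_t$. Then
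\[
\E_t\hat x_t=x_t,\qquad \eta|\hat x_t|\le1,\qquad \E_t\hat x_t^2\le\frac2{p_t},\qquad \eta|\xi_t|\le1.1,\qquad \E_t\xi_t^2\le\frac{2+15\eta}{p_t}\le\frac3{p_t}.
\]
In particular $|\xi_t|\le r$. We use $e^y\le1+y+y^2$ for $y\le1.1$. We also use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^\ell$ with probability at most $e^{-\ell}$.

\emph{Proof of (M1)--(M4).} We have $\E_te^{\pm\eta(\hat x_t-x_t)}\le e^{2\eta^2/p_t}$. Apply Ville's inequality for each sign, slot and starting time. Outside an event of probability $2qT_je^{-\ell}$,
\begin{equation}\label{eq:conc}
\sum_{v=u+1}^t\frac{\eta}{p_v}-r\ \le\ (W_t-W_u)-(V_t-V_u)\ \le\ \sum_{v=u+1}^t\frac{5\eta}{p_v}+r.
\end{equation}
The left inequality gives (M1).

Suppose $W_t<-F-r$, and let $u$ be the first time of the current stay below $-F-r$. Then $W_u\ge-F-2r$, and $p_v=\eta$ for $u<v\le t$. As $x_v\ge-1$, \eqref{eq:conc} gives $W_t-W_u\ge-r$. This proves (M2).

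If $W_u,\dots,W_{t-1}\ge-F$, then \eqref{eq:conc} gives $W_t-W_u\le V_t-V_u+6r$. Otherwise let $v-1$ be the last time in $[u,t-1]$ at which $W<-F$. Then $W_v\le-F+r$, and the previous case on $[v,t]$ gives $W_t\le V_t-V_v-F+7r$. Taking $u=0$ in these two cases proves (M3). Combining them with (M2) at time $u$ proves (M4).

\emph{Proof of (M5).} Let $\Lambda_t=\eta^{-1}\log\sum_{k\in Q_0}e^{\eta W_t(k)}$. Then $0\le\Lambda_0\le r$ and $\Lambda_t-r\le\max_{Q_0}W_t\le\Lambda_t$. Also $e^{\eta(\Lambda_t-\Lambda_{t-1})}=\sum_k\pi_t(k)e^{\eta\xi_t(k)}$ and $\sum_k\pi_t(k)x_t(k)=0$. By Jensen's inequality,
\[
\E_te^{-\eta(\Lambda_t-\Lambda_{t-1})}\le\sum_k\pi_t(k)\E_te^{-\eta\xi_t(k)}\le\sum_k\pi_t(k)(1-\eta x_t(k))=1.
\]
Similarly $\E_te^{\eta(\Lambda_t-\Lambda_{t-1})}\le1+6\eta^2\sum_k\pi_t(k)/p_t(k)$. So outside an event of probability $2e^{-\ell}$, for all $t\le\tau$,
\[
-r\le\Lambda_t\le2r+6\eta\sum_{v\le t}\sum_{k\in Q_0}\frac{\pi_v(k)}{p_v(k)}.
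\]
If $W_{v-1}(k)\ge-F$, the ratio equals $\pi_v(k)/\bar p$. Otherwise it is at most $e^{-\eta(\Lambda_{v-1}+F)}/\bar p\le e^{-\ell}/\bar p\le1/(q\bar p)$. The inner sum is therefore at most $2/\bar p$, and $\Lambda_t\le14r$. This proves (M5). The total failure probability is at most $4qT_je^{-\ell}\le(KT_j)^{-9}$.

\emph{Proof of (M6).} The monitor's conditional expected reward at step $t$ is $a\bar\mu_t+\sum_kp_t(k)x_t(k)$. Let $\psi(y)=\int_0^yp$. Since $\log p$ is $\eta$-Lipschitz,
\[
\psi(W_t)-\psi(W_{t-1})\le p_t\xi_t+p_t\frac{e^{\eta|\xi_t|}-1-\eta|\xi_t|}{\eta}\le p_t\xi_t+\eta p_t\xi_t^2.
\]
The right side has conditional mean at most $p_tx_t+6\eta$. When (M2) holds, $\psi(W_\tau)\ge-\bar p(F+3r)$, and in any case $\psi(W_\tau)\ge-\bar prT_j$. Hence $\E\psi(W_\tau)\ge-\bar p(F+4r)$. As $\tau$ is a bounded stopping time,
\[
\E\sum_{t\le\tau}p_tx_t\ge-\bar p(F+4r)-6\eta T_j=-\bar p(F+10r).
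\]
Summing over at most $q$ slots proves (M6).
\end{proof}

Call the epoch \emph{good} if (M1)--(M5) hold for the scouts of all owners and for both monitors of the fixed agent. Given the thresholds, it fails to be good with probability at most
\[
\delta=(n+2)(KT_j)^{-9}\le10^{-3}/(nT_j).
\]

\subsection{Regret in one epoch}

For an arm $k$ put
\[
U_t(k)=\sum_{u=1}^t\mu_u(k),\qquad M_t=\max_{k\in S}U_t(k),\qquad Y_t(k)=U_t(k)-M_t.
\]
For a watcher $i$ put $Z^{(i)}_t=Z_t(Y;C_i)$, $z_i(t)=Z^{(i)}_t/D$ and $\widehat Z^{(i)}_t=Z_t(W^{(i)};C_i)$. Both rises start at zero and are nondecreasing. In one step $Z^{(i)}$ grows by at most $1$, and $\widehat Z^{(i)}$ by at most $r$.

Given the core, the paths $z_i(t)$ for $t\le\bar t$ are deterministic, because the adversary fixes the means in advance. Recall that $D=10^4r$, and note that $d+1\le\sqrt{T_0}\le r$.

\begin{lemma}[Accuracy of the scouts]\label{lem:accuracy}
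In a good epoch the following hold for all $t\le\tau$.
\begin{enumerate}
\item[(a)] The scouts of the owners and of the fixed agent satisfy $|M_t-\sum_{u\le t}\bar\mu_u|\le15r$.
\item[(b)] Every watcher satisfies $|\widehat Z^{(i)}_t-Z^{(i)}_t|\le80r$ and $z_i(t)\le\theta_i+1.01$.
\item[(c)] For every owner $i$ and $k\in B_i$, we have $Y_\tau(k)\le(\beta_i+0.6)D+16r$.
\item[(d)] For every owner $i\notin I$, we have $\beta_i\le z_i(\tau)$. If $\beta_i>0$, then either $z_i(\tau)>8$ or $Y_\tau(k)>0.55D$ for some $k\in B_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a scout let $\Delta_t=M_t-\sum_{u\le t}\bar\mu_u$. Then $V_t(k)=Y_t(k)+\Delta_t$ and $\Delta_t=\max_{k\in S}V_t(k)$. By (M1) and (M5), $\Delta_t\le15r$.

Suppose (a) holds up to time $t$. By (M1), an increment of $Y(k)$ over an interval in $[0,t]$ exceeds that of $W(k)$ by at most $31r$. By (M4), an increment of $W(k)$ exceeds the increment of $Y(k)$ over some subinterval by at most $40r$. A rise involves two intervals, so the first part of (b) holds up to time $t$.

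We prove (a) by induction. It holds at $t=0$. Let $1\le t\le\tau$ and $t'=(t-d-1)^+$. No \textsc{stop} was called by time $t'$, since it would have taken effect before $t$. So $\widehat Z^{(i)}_{t'}<(\theta_i+1)D$ for every watcher, and by the induction hypothesis
\begin{equation}\label{eq:cap}
Z^{(i)}_t\le Z^{(i)}_{t'}+d+1\le(\theta_i+1)D+81r.
\end{equation}
Now take any of the scouts. By (M5) some $k\in S$ has $W_t(k)\ge-2r$. By \eqref{eq:cap} for watcher $1$, every $v\le t$ satisfies $V_t(k)-V_v(k)\le D+111r$. Since $F=8D$, the second term of the maximum in (M3) is below $-9r$. So (M3) forces $V_t(k)\ge-9r$, and $\Delta_t\ge-9r$. This proves (a), and (b) follows with \eqref{eq:cap}.

Part (c) is immediate for $i\in I$, where $Y_\tau(k)\le0$. Let $i\notin I$ and $k\in B_i$. By (M3) and (a),
\[
W^{(i)}_\tau(k)\le\max\{Y_\tau(k),\ Z^{(i)}_\tau-8D\}+37r\le Z^{(i)}_\tau+37r.
\]
This gives (d). Together with (b), it shows that the cap $\theta_i+1$ in the definition of $\beta_i$ is not reached. So (M1) and (a) give $Y_\tau(k)\le W^{(i)}_\tau(k)+16r\le(\beta_i+0.6)D+16r$.
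\end{proof}

Say that the epoch \emph{fails} if it ends without a \textsc{stop} taking effect.

\begin{lemma}[A stop pays]\label{lem:epoch}
For $k\in B_i$, the expected regret of the fixed agent against arm $k$ over the whole epoch is at most
\[
D\,\E\bigl[\beta_i-0.3+\ind{\text{the epoch fails}}\bigr].
\]
\end{lemma}

\begin{proof}
Consider the agent's player in a good epoch. By (M1), (M2) and (M5) with $F=2r$, every slot has $V_t-V_u\le20r$. So on any interval $(u,t]$, the sum of $\bar\mu$ is at most $20r$ below the total mean reward of any arm that is in the pool throughout. The core arm that attains $M_t$ earns at least $M_t-M_u$ on $(u,t]$. In particular $\sum_{t\le\tau}\bar\mu_t\ge M_\tau-20r$.

Suppose a \textsc{stop} of watcher $i'$ takes effect at $\tau$. Let $t_0$ be the time at which its \textsc{join} took effect, with $t_0=0$ if $i'=1$. As $\widehat Z^{(i')}$ grows by at most $r$ per step, the \textsc{stop} was called strictly after the \textsc{join}. So $t_0<\tau$, and the arms of $C_{i'}$ are in the pool on $(t_0,\tau]$. By Lemma~\ref{lem:accuracy}(b),
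\[
Z^{(i')}_{t_0}\le\theta_{i'}D+82r,\qquad Z^{(i')}_\tau\ge(\theta_{i'}+1)D-80r.
\]
Take the two intervals and arms that attain $Z^{(i')}_\tau$, and cut the intervals at $t_0$. The parts before $t_0$ contribute at most $Z^{(i')}_{t_0}$. So on the parts after $t_0$, these arms together gain at least $D-162r$ more than $M$ does. Compare the player with these arms on those two parts, and with core arms on the at most three remaining intervals. This gives $\sum_{t\le\tau}\bar\mu_t\ge M_\tau+D-262r$.

The scout has $\sum_{t\le\tau}\bar\mu_t\ge M_\tau-15r$ by Lemma~\ref{lem:accuracy}(a). Weight the two sums by the shares $0.99$ and $0.01$. By Lemma~\ref{lem:accuracy}(c), in a good epoch $U_\tau(k)$ exceeds the weighted sum by at most
\[
(\beta_i+0.6)D-0.99D\,\ind{\text{the epoch does not fail}}+278r.
\]
Four further terms enter the expected regret.
\begin{itemize}
\item Epochs that are not good add at most $\delta(T_j+D)\le0.01D$.
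\item By (M6), the two monitors lose at most $(12r+8D+10r)/200\le0.04D+r$.
\item The opening stage costs at most $d+1\le r$.
\item Exp3 tuned for $x$ steps has expected regret at most $\sqrt{2xK\log K}$ against any fixed arm, for all rewards in $[0,1]$ \cite[Theorem~3.1]{BCB}. The bound also holds on a prefix, by padding with equal rewards. So the rest stage costs at most $r$ if $T_j\ge n$, and otherwise it is a single step.
\end{itemize}
Since $281r\le0.03D$ and $0.6+0.01+0.04+0.03-0.99<-0.3$, the lemma follows.
\end{proof}

\subsection{Calls and weights in one epoch}

For any set of owners $J$ containing $1$, define $S^J$ and $Y^J$ as $S$ and $Y$ would be if $J$ were the core. An owner $i\notin J$ \emph{escapes} $J$ if for some $t\le\bar t$,
\[
Z_t(Y^J;S^J)\le1.1D\qquad\text{and}\qquad\max_{k\in B_i}Y^J_t(k)>0.55D.
\]
This is a deterministic property of $i$ and $J$.

\begin{lemma}[Few owners escape]\label{lem:escape}
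$\E\sum_{i\notin I}w_i\ind{i\text{ escapes }I}\le3/m$.
\end{lemma}

\begin{proof}
We claim that for any $J$, at most three owners $i\in J\setminus\{1\}$ escape $J\setminus\{i\}$. Suppose $i_1,\dots,i_4$ do, at times $t_1\le\dots\le t_4$. Let $k_l$ maximize $U_{t_l}$ over $B_{i_l}$. At time $t_l$, the arm $k_l$ leads every arm in the other blocks of $J$ by more than $0.55D$. For $J'=J\setminus\{i_4\}$ this gives
\[
Y^{J'}_{t_1}(k_2)<-0.55D,\qquad Y^{J'}_{t_2}(k_2)=0,\qquad Y^{J'}_{t_2}(k_3)<-0.55D,\qquad Y^{J'}_{t_3}(k_3)=0.
\]
So $Z_{t_4}(Y^{J'};S^{J'})>1.1D$, which contradicts the choice of $t_4$.

Each owner $i\ge2$ is in $I$ independently, with probability $1-e^{-mw_i}$. Using $ye^{-y}\le1-e^{-y}$, the expectation in the lemma equals
\[
\sum_{i\ge2}w_ie^{-mw_i}\,\P(i\text{ escapes }I\setminus\{i\})\le\frac1m\sum_{i\ge2}\P\bigl(i\in I,\ i\text{ escapes }I\setminus\{i\}\bigr)\le\frac3m.\qedhere
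\]
\end{proof}

\begin{lemma}[Calls and weights]\label{lem:weights}
Let $w$ and $w'$ be the total weights of the owners before and after the epoch. Let $\chi$ be $|I|$ plus the number of \textsc{join} calls. Then
\[
\E\chi\le7+5mw,\qquad \E w'\le0.96w+0.04.
\]
\end{lemma}

\begin{proof}
Condition on $I$. The thresholds of the owners $i\notin I$ are independent, with
\begin{equation}\label{eq:law}
\P(\theta_i\ge y\mid I)=\exp\bigl(-mw_i(4^{y^+}-1)\bigr).
\end{equation}
Let $\sigma_i$ be the last $t\le\bar t$ with $z_i(t)\le\theta_i+1.01$. Let $\sigma=\min_{i\notin I}\sigma_i$, and let $\sigma_{-i}$ be the same minimum without $i$. An empty minimum is $\bar t$. In a good epoch, $\tau\le\sigma\le\sigma_{-i}$ by Lemma~\ref{lem:accuracy}(b).

\emph{Calls.} Put $y_i=z_i(\sigma_{-i})$, which is independent of $\theta_i$. If $i$ calls \textsc{join} in a good epoch, then $\theta_i\le y_i+0.01$ by Lemma~\ref{lem:accuracy}(b). For $y\ge0$ we have
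\[
4^{y+0.01}-1\le5\bigl(4^{(y-1.01)^+}-1\bigr)+4.
\]
The function $1-e^{-x}$ is subadditive and at most $x$. So \eqref{eq:law} gives
\[
\P(\theta_i\le y_i+0.01\mid I)\le5\,\P(\theta_i<y_i-1.01\mid I)+4mw_i.
\]
The event $\theta_i<y_i-1.01$ is the event $\sigma_i<\sigma_{-i}$, and these events are disjoint. Good epochs therefore contribute at most $5+4mw$ to the expected number of \textsc{join} calls. Other epochs contribute at most $n\delta\le1$, and $\E|I|\le1+mw$. This proves the first bound.

\emph{Weights.} Given $I$, the sequence $\Phi_t=\sum_{i\notin I}w_i4^{z_i(t)}$ is deterministic and nondecreasing. By \eqref{eq:law} and $4^{1.01}<5$,
\[
\P(\sigma\ge t\mid I)\le\exp\bigl(-m(\Phi_t/5-w)\bigr).
\]
Applying this at the first $t$ with $\Phi_t>y$ gives $\P(\Phi_\sigma>y\mid I)\le e^{-m(y/5-w)}$. Hence $\E\Phi_\sigma\le5w+5/m$.

In a good epoch $Z_\tau(Y;S)\le1.01D$. So by Lemma~\ref{lem:accuracy}(d), $\beta_i>0$ implies that $z_i(\tau)>8$ or that $i$ escapes $I$. As $\beta_i\le z_i(\tau)$, every owner $i\notin I$ satisfies
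\[
2^{\beta_i}-1\le2^8\,\ind{i\text{ escapes }I}+2^{-8}\,4^{z_i(\sigma)}.
\]
In any epoch, $w_i2^{\beta_i}\le2w_i4^{\theta_i}=2\mathcal E_i/m$ for $i\notin I$. With Lemma~\ref{lem:escape} and $m=2^{16}$ we obtain
\[
\E\sum_iw_i(2^{\beta_i}-1)\le\frac{3\cdot2^8}m+\frac{5w+5/m}{2^8}+\frac{2n\delta}m\le0.02w+0.02.
\]
Therefore $\E w'\le2^{-0.1}(1.02w+0.02)+0.02\le0.96w+0.04$.
\end{proof}

\subsection{Summing over epochs}

Let $\nu$ be the last epoch that starts by time $T$, and let $w^{(j)}$ be the total weight after $j-1$ updates. Note that $\kappa\le0.01$. Also $D_j\le D_{j+1}\le(1+\kappa)D_j$, because $\ell(T_{j+1})\le(1+\kappa)\ell(T_j)$.

\paragraph{Communication.}
We have $w^{(1)}=0.02$. By Lemma~\ref{lem:weights} and induction, $\E[w^{(j)}\ind{\nu\ge j}]\le1$ for all $j$. An epoch contains at most $2\chi$ calls, so epoch $j$ contributes at most $14+10m$ calls in expectation. It makes calls by time $T$ only if its rest stage has ended, which requires $T_j<nT$. There are at most
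\[
1+\frac{\log(nT/T_0)}{\log(1+\kappa)}=O\bigl(\log n\cdot\log(nT/T_0)\bigr)
\]
such epochs. This proves the bound on calls.

\paragraph{Regret.}
Define
\[
\Sigma=\E\sum_{j\le\nu}D_j,\qquad \Sigma_0=\E\sum_{j\le\nu}D_jw^{(j)},\qquad \Sigma_1=\E\sum_{j\le\nu}D_jw^{(j+1)}.
\]
Lemma~\ref{lem:weights} gives $\Sigma_1\le0.96\Sigma_0+0.04\Sigma$. Shifting the index gives $\Sigma_0\le0.02D_1+1.01\Sigma_1$. Since $D_1\le\Sigma$, these imply
\begin{equation}\label{eq:sigma}
\Sigma_0\le2\Sigma,\qquad\Sigma_1\le2\Sigma.
\end{equation}

An epoch can fail in three ways. First, its pool may exceed $\bar m$ blocks. By Markov's inequality this has conditional probability at most $(7+5mw^{(j)})/\bar m$. Second, its active stage may last $\lfloor T_j\rfloor$ steps, which requires $T_j\le T$. Third, it may be cut at time $T$, in which case $j=\nu$. By \eqref{eq:sigma} and $(7+10m)/\bar m\le0.01$,
\begin{equation}\label{eq:fail}
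\E\sum_{j\le\nu}D_j\ind{\text{epoch $j$ fails}}\le0.01\Sigma+\sum_{j:\,T_j\le T}D_j+\E D_\nu.
\end{equation}

Let $i$ own the best arm at time $T$. Write $\beta^{(j)}$ for its value $\beta_i$ in epoch $j$. Let $w_i^{(j)}$ be its weight after $j-1$ updates, and put $\lambda_j=\log_2(50nw_i^{(j)})\ge0$. The update rule gives $\beta^{(j)}-0.1\le\lambda_{j+1}-\lambda_j$. Sum by parts, using that $D_j$ is nondecreasing, and then use $\log_2x\le x$:
\[
\sum_{j\le\nu}D_j(\beta^{(j)}-0.1)\le D_\nu\lambda_{\nu+1}\le D_\nu\Bigl(\log_2(2000n)+\frac{w^{(\nu+1)}}{40}\Bigr).
\]
By \eqref{eq:sigma}, the right side has expectation at most $(\Gamma-1)\E D_\nu+0.05\Sigma$. Combine this with Lemma~\ref{lem:epoch} and \eqref{eq:fail}. The regret of the fixed agent is at most
\[
\Gamma\,\E D_\nu-0.1\Sigma+\sum_{j:\,T_j\le T}D_j.
\]

Now $D_\nu-D_1\le\kappa\sum_{j\le\nu}D_j$ and $\Gamma\kappa=0.1$, so the first two terms add up to at most $\Gamma D_1\le10^4\Gamma r(T)$. The last term is at most
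\[
10^4r(T)\sum_{l\ge0}(1+\kappa)^{-l/2}\le\frac{3\cdot10^4\,r(T)}{\kappa}.
\]
The regret is therefore $O(\Gamma r(T))=O\bigl(\log n\sqrt{KT\log(KT)/n}\bigr)$, which completes the proof of Theorem~\ref{thm:upper}. \qed

\end{document}
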